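# Robust Class-Weighted Classification: A Short Proof of the Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization and excess risk bounds of Xu, Dan, Khim, and Ravikumar for robust class-weighted classification, with the original constants. First, we control the deviation of each class with one supermartingale, which runs from a Rademacher average to the deviation itself. This replaces separate appeals to bounded differences, symmetrization, contraction, and a multiclass margin bound. Then, we obtain both risk bounds from Markov's inequality. The only auxiliary fact required is Hoeffding's lemma. The argument also repairs a gap in the original proof of the excess risk bound.

## 1 Introduction

In tasks such as medical screening and fraud detection, the rarest labels are often the most expensive to get wrong. A common remedy is to weight the loss by class, but suitable weights are seldom known in advance. Xu et al. (2020) therefore proposed minimizing the worst weighted risk over a set of candidate weights. Their main theorem (Theorem 1 there) bounds the generalization error and excess risk of this procedure by class-wise Rademacher complexities.

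Their proof has several layers. It imports a uniform convergence theorem, which rests on symmetrization and McDiarmid's inequality. It then imports the proof of a multiclass margin bound, which rests on the contraction inequality and a lemma on maxima of function classes. For the excess risk, it repeats these steps with a two-sided convergence lemma that is stated without proof.

In this paper, we replace these layers with one pass through the sample. At each step we exchange a randomly signed score vector for a centered loss, and the identity $\max\{a,b\}=(a+b)/2+|a-b|/2$ shows that the expected supremum does not increase. This gives an exponential moment bound, from which both parts of the theorem follow in a few lines.

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses the argument. All proofs are in the appendices.

### 1.1 Further Related Work

We know of no other published proof of the theorem, but its ingredients are well studied. Margin bounds linear in the number of classes are due to Kuznetsov et al. (2015) and Maximov and Reshetova (2015), who use scalar contraction and an induction over labels.

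The closest work to ours is Maurer (2016), who extends the one-sample-at-a-time contraction proof of Meir and Zhang (2003) to vectors by means of Khintchine's inequality. Combining his theorem with symmetrization and the martingale argument of McDiarmid (1989) would also give our Lemma 1. We borrow his sign vectors and his comparison of two hypotheses. However, we merge the three arguments into one induction and do not need Khintchine's inequality.

Two further ideas come from elsewhere. Potentials that keep the observed past and randomize the future are the random playout relaxations of online learning (Rakhlin et al., 2012; Rakhlin and Sridharan, 2015). Averaging two exponential moments to avoid a union bound is the mechanism behind the subadditivity of entropic value at risk (Ahmadi-Javid, 2012).

## 2 Preliminaries

### 2.1 Class Conditioned Risk

Let $Z=(X,Y)$ take values in $\mathcal X\times\{1,\dots,k\}$, where $k\ge2$ and $p_i=\mathbb P(Y=i)>0$. Let $\mathcal F$ be a nonempty class of score functions $f:\mathcal X\to\mathbb R^k$. As usual, suprema over $\mathcal F$ are assumed measurable. For $z=(x,y)$, the multiclass margin loss is

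$$
\ell(f,z)=\Phi\Big(f_y(x)-\max_{y'\ne y}f_{y'}(x)\Big),\qquad \Phi(a)=\min\{1,(1-a)_+\},
$$

and the risk on class $i$ is $R_i(f)=\mathbb E[\ell(f,Z)\mid Y=i]$.

**Definition 1.** A weighting is a vector $q\ge0$ with $\sum_iq_ip_i=1$. For a weighting $q$ and a nonempty set $Q$ of weightings, put

$$
R_q(f)=\sum_{i=1}^kq_ip_iR_i(f),\qquad R_Q(f)=\sup_{q\in Q}R_q(f).
$$

### 2.2 Empirical Risk Minimization

We observe independent copies $Z_1,\dots,Z_n$ of $Z$, of which $N_i$ have label $i$. The empirical risks are

$$
\hat R_q(f)=\frac1n\sum_{j=1}^nq_{Y_j}\ell(f,Z_j),\qquad \hat R_Q(f)=\sup_{q\in Q}\hat R_q(f).
$$

If $\hat f$ and $f^*$ minimize $\hat R_Q$ and $R_Q$ over $\mathcal F$, the excess risk is $\mathcal E_Q(\mathcal F)=R_Q(\hat f)-R_Q(f^*)$.

Next, let $\Pi_1(\mathcal F)=\{f_y:f\in\mathcal F,\ 1\le y\le k\}$. Its empirical Rademacher complexity on the points of class $i$ is

$$
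\hat{\mathfrak R}_{N_i}(\Pi_1(\mathcal F))=\frac1{N_i}\,\mathbb E_\epsilon\sup_{h\in\Pi_1(\mathcal F)}\sum_{j:Y_j=i}\epsilon_jh(X_j),\tag{1}
$$

where the $\epsilon_j$ are independent uniform signs and the value is $0$ if $N_i=0$. Finally, for $\delta\in(0,1)$, we abbreviate

$$
r_i=\mathbb E\Big[\frac{N_i}{n}\hat{\mathfrak R}_{N_i}(\Pi_1(\mathcal F))\Big],\qquad L=\log\frac k\delta,\qquad t=\sqrt{\frac L{2n}}.
$$

## 3 Robust Class Weighted Risk

We now state the bounds of Xu et al. They write each summand below as $q_ip_i$ times a quantity divided by $p_i$, and we have cancelled this factor.

**Theorem 1.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
R_Q(f)\le\sup_{q\in Q}\Big\{\hat R_q(f)+\sum_{i=1}^kq_i(4kr_i+t)\Big\}.\tag{2}
$$

*Likewise, with probability at least $1-\delta$,*

$$
\mathcal E_Q(\mathcal F)\le2\sup_{q\in Q}\sum_{i=1}^kq_i(8kr_i+t).\tag{3}
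$$

We make three comments on how this relates to the original.

First, the original proof of (3) has a gap. The second of its "Standard Lemmas" is a two-sided deviation bound at the one-sided confidence level, and this is false in general. For two fair coin flips and a class with one function, it claims that the deviation exceeds $\sqrt{\log(2.5)/4}<1/2$ with probability at most $0.4$. In fact the deviation equals $1/2$ with probability $1/2$. Theorem 1 shows that (3) nevertheless holds with $\log(k/\delta)$ unchanged.

Second, Xu et al. use the normalization (1) in their proof, where they derive (2) and (3) on separate events, as we do. Their printed definition omits the factor $1/N_i$, and their statement lists both bounds under one probability. That literal statement also follows.

**Corollary 1.** *If the factor $1/N_i$ is dropped from (1), then (2) and (3) hold together with probability at least $1-\delta$, for every $\delta\in(0,1)$.*

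Third, one may ask for the normalization (1) and a common event at once, which the original argument does not provide. Theorem 1 gives this with probability $1-2\delta$. Appendix E improves this to $1-\delta$ whenever $\delta\le ke^{-2}$, and so for every $\delta\le1/4$. We do not prove that refinement for larger $\delta$.

## 4 Discussion

The proof of Theorem 1 uses only two properties of the loss: it takes values in $[0,1]$, and it is $2$-Lipschitz in the scores for the supremum norm. The theorem therefore holds for every such loss. The good events do not depend on $Q$, so the uncertainty set need not be convex and may be chosen after seeing the data. One question left open is whether the range of $\delta$ in Appendix E can be extended to all of $(0,1)$.

## A Organization

Appendix B derives Theorem 1 and Corollary 1 from one moment bound, Lemma 1. That lemma is proved in Appendix C, using Hoeffding's lemma from Appendix D. Appendix E is a supplement, and no other result depends on it.

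## B Robust Weighting Proofs

Define the class-wise deviations

$$
\Delta_i(f)=p_iR_i(f)-\frac1n\sum_{j:Y_j=i}\ell(f,Z_j),\qquad D_i^\pm=\sup_{f\in\mathcal F}\pm\Delta_i(f).
$$

Then $R_q(f)-\hat R_q(f)=\sum_iq_i\Delta_i(f)$.

**Proof of Theorem 1.** Let $W_\pm=\max_i(D_i^\pm-4kr_i)/t$. Classes with $r_i=\infty$ satisfy the class-wise bounds below trivially and may be ignored. Since $2nt^2=L$, Lemma 1 with $\lambda=4t$ gives

$$
\mathbb E\,e^{2L(W_\pm-1)}\le e^{-2L}\sum_i\mathbb E\,e^{4nt(D_i^\pm-4kr_i)}\le ke^{-L}=\delta.\tag{4}
$$

By Markov's inequality, $W_+\le1$ with probability at least $1-\delta$. In that case $R_q(f)\le\hat R_q(f)+\sum_iq_i(4kr_i+t)$ for all $f$ and $q$, which gives (2).

For the excess risk, we apply Markov's inequality to the average of the two variables in (4). With probability at least $1-\delta$,

$$
\tfrac12e^{2L(W_+-1)}+\tfrac12e^{2L(W_--1)}\le1.
$$

On this event, convexity gives $W_++W_-\le2$. Also, each exponential is at most $2\le e^L$, so $W_\pm\le3/2$. Hence the numbers $a_\pm=\max\{W_\pm,1/2\}$ satisfy $a_++a_-\le2$, and

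$$
D_i^\pm\le4kr_i+W_\pm t\le a_\pm(8kr_i+t).
$$

Write $B=\sup_{q\in Q}\sum_iq_i(8kr_i+t)$. Multiplying by $q_i$, summing, and taking suprema over $Q$ gives $\pm(R_Q(f)-\hat R_Q(f))\le a_\pm B$ for all $f$. Therefore

$$
R_Q(\hat f)\le\hat R_Q(\hat f)+a_+B\le\hat R_Q(f^*)+a_+B\le R_Q(f^*)+2B,
$$

which is (3). ∎

**Proof of Corollary 1.** Let $T_i=N_i\hat{\mathfrak R}_{N_i}(\Pi_1(\mathcal F))\ge0$ be the unnormalized complexity, and let $\bar r_i=\mathbb E[N_iT_i/n]$. Since $\bar r_i\ge r_i$, bound (2) remains valid with $\bar r_i$. It suffices to show that (3) with $\bar r_i$ holds for every sample.

For any $j$ with $Y_j=i$, Jensen's inequality over the signs other than $\epsilon_j$ gives

$$
T_i\ge\tfrac12\sup_{h,h'\in\Pi_1(\mathcal F)}\big(h(X_j)-h'(X_j)\big)\ge\tfrac12\big(1-\ell(f^*,Z_j)\big),
$$

where we used $1-\Phi(a)\le\max\{a,0\}$. Summing over these $j$ and taking expectations yields $2\bar r_i\ge p_i(1-R_i(f^*))$. Thus, for any $q\in Q$, we have $\mathcal E_Q(\mathcal F)\le1-R_q(f^*)\le2\sum_iq_i\bar r_i$. ∎

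## C Additional Lemmas

**Lemma 1.** *If $r_i<\infty$, then for either sign and every $\lambda\ge0$,*

$$
\mathbb E\,e^{n\lambda(D_i^\pm-4kr_i)}\le e^{n\lambda^2/8}.
$$

**Proof.** Fix the sign and any $f^0\in\mathcal F$. For $z=(x,y)$, set

$$
u_f(z)=\pm\mathbf 1\{y=i\}\,\ell(f,z),\qquad \mu_f=\mathbb Eu_f(Z),\qquad v_f(z)=4\cdot\mathbf 1\{y=i\}\big(f(x)-f^0(x)\big).
$$

Subtracting $f^0$ only ensures that the suprema in this proof are bounded below, so that their expectations exist. Since $\Phi$ is $1$-Lipschitz and the margin is $2$-Lipschitz for $\|\cdot\|_\infty$,

$$
|u_f(z)-u_g(z)|\le\tfrac12\|v_f(z)-v_g(z)\|_\infty.\tag{5}
$$

Let $\sigma,\sigma_1,\dots,\sigma_n$ be uniform on $\{-1,1\}^k$, independent of each other and of the data.

*One sample.* We claim that for every function $A:\mathcal F\to\mathbb R$,

$$
\mathbb E\sup_f\{A(f)+\mu_f-u_f(Z)\}\le\mathbb E\sup_f\{A(f)+\langle\sigma,v_f(Z)\rangle\}.\tag{6}
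$$

For a pair $f,g$, write $\bar A=(A(f)+A(g))/2$ and $d=u_f-u_g$. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, the left side of (6) is at most

$$
\begin{aligned}
\mathbb E\sup_f\{A(f)+u_f(Z')-u_f(Z)\}
&=\mathbb E\sup_{f,g}\Big\{\frac{\bar A+d(Z')}2+\frac{\bar A-d(Z)}2\Big\}\\
&\le\mathbb E\sup_{f,g}\{\bar A+|d(Z)|\}.
\end{aligned}
$$

The equality averages the first expression with its copy in which $Z$ and $Z'$ are exchanged.

Now fix $z$ and put $S_f=A(f)+\langle\sigma,v_f(z)\rangle$. The vector $v_f(z)-v_g(z)$ equals $\mathbb E_\sigma[(S_f-S_g)\sigma]$, so its supremum norm is at most $\mathbb E_\sigma|S_f-S_g|$. By (5),

$$
\bar A+|d(z)|\le\mathbb E_\sigma\Big[\frac{S_f+S_g}2+\frac{|S_f-S_g|}2\Big]=\mathbb E_\sigma\max\{S_f,S_g\}\le\mathbb E_\sigma\sup_{f'}S_{f'}.
$$

This proves (6).

*All samples.* For $0\le m\le n$, define

$$
H_m=\mathbb E\bigg[\sup_f\Big\{\sum_{j\le m}\big(\mu_f-u_f(Z_j)\big)+\sum_{j>m}\langle\sigma_j,v_f(Z_j)\rangle\Big\}\ \bigg|\ Z_1,\dots,Z_m\bigg].
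$$

Then $H_n=nD_i^\pm$. In $H_0$, the terms involving $f^0$ average to zero over the signs. Taking the supremum separately in each of the $k$ coordinates therefore gives $H_0\le4knr_i$.

Apply (6) to $(Z_m,\sigma_m)$, holding the other variables fixed and letting $A(f)$ be the sum of the terms with $j\ne m$. Averaging over the variables with $j>m$ gives

$$
\mathbb E[H_m\mid Z_1,\dots,Z_{m-1}]\le H_{m-1}.
$$

Moreover, changing $Z_m$ changes each $u_f(Z_m)$, and hence $H_m$, by at most $1$. Lemma 2 then gives

$$
\mathbb E[e^{\lambda H_m}\mid Z_1,\dots,Z_{m-1}]\le e^{\lambda H_{m-1}+\lambda^2/8}.
$$

Iterating yields $\mathbb Ee^{\lambda H_n}\le e^{\lambda H_0+n\lambda^2/8}$, as required. ∎

## D Standard Lemmas

**Lemma 2** (Hoeffding, 1963). *If $U$ takes values in an interval of length $1$, then $\mathbb Ee^{\lambda U}\le e^{\lambda\mathbb EU+\lambda^2/8}$ for all real $\lambda$.*

**Proof.** The function $\lambda\mapsto\log\mathbb Ee^{\lambda U}$ has value $0$ and slope $\mathbb EU$ at the origin. Its second derivative is the variance of a distribution on the same interval, so it is at most $1/4$. ∎

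## E A Common Event for the Normalized Bounds

This supplement proves the refinement mentioned at the end of Section 3. It applies a sharper inequality to the same supermartingale. Below, $G$ is a standard normal variable.

**Lemma 3** (Pinelis, 2006, Theorem 2.1). *Let $M_0=0,M_1,\dots,M_n$ be a supermartingale, each of whose increments lies in a predictable interval of length $1$. Then $\mathbb E(M_n-a)_+^5\le\mathbb E(\sqrt n\,G/2-a)_+^5$ for all real $a$.*

**Proposition 1.** *If $L\ge2$, then (2) and (3), with the normalization (1), hold together with probability at least $1-\delta$.*

**Proof.** Put $\psi(w)=(1+2L(w-1)/5)_+^5$ and $\rho(s)=e^{-s}(1+s/5)_+^5$. Lemma 3 for $H_m-H_0$, followed by a shift of the Gaussian density, gives

$$
\mathbb E\psi(W_\pm)\le k\,\mathbb E\psi\big(G/\sqrt{2L}\big)=\delta\,\mathbb E\rho\big(\sqrt{2L}\,G\big).
$$

Since $\rho$ is unimodal with mode $0$, the last expectation is nonincreasing in $L$. At $L=2$ it equals

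$$
e^2\Big(\frac25\Big)^5\,\mathbb E\Big(G+\frac12\Big)_+^5
=e^2\Big(\frac25\Big)^5\bigg(\frac{281}{32}\,\mathbb P\Big(G\le\frac12\Big)+\frac{165}{16}\,\frac{e^{-1/8}}{\sqrt{2\pi}}\bigg)=0.734\ldots<\frac34.
$$

By Markov's inequality, $\psi(W_+)+\psi(W_-)/3\le1$ with probability at least $1-\delta$. On this event $W_+\le1$, and $W_-\le3/2$ because $\psi(3/2)\ge(7/5)^5>3$. Hölder's inequality also gives

$$
2+\frac{2L}5(W_++W_--2)\le\psi(W_+)^{1/5}+\psi(W_-)^{1/5}\le\big(1+3^{1/4}\big)^{4/5}<2,
$$

so $W_++W_-\le2$. These are the three inequalities from which (2) and (3) were deduced in Appendix B. ∎
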